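# One Slow Step: A Short Proof of Efficient Fair Learning with Uncertain Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Cousins (2022) show that worst-group risk can be minimized in polynomial time when group memberships are known only to lie in a polytope. Their proof combines convex analysis of the robust objective, Shor's convergence theorem, and linear-fractional programming. We give a direct proof whose only external input is that linear programs can be solved in polynomial time. It consists of (1) a rescaling that computes the adversary, even when groups may be empty, and (2) one chain of inequalities, applied to one training step chosen by the pigeonhole principle. The step size, iteration count, and error guarantee are unchanged. We also show that an assignment missing from the original pseudocode is necessary for the theorem to hold.

## 1. Introduction

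A learner who lacks demographic labels may still know aggregate facts about its population. Dong and Cousins (2022) encode such facts as linear constraints on the unknown labels, and train against an adversary who picks the least favorable labeling that satisfies them. Their main result, Theorem 4.1, states that this procedure reaches additive error $\varepsilon$ in polynomial time.

Their proof studies the robust objective, a maximum of ratios over infinitely many labelings, in order to apply a general convergence theorem to it. This detour can be avoided. The squared distance from the iterate to an optimum is bounded, so some step makes little progress. The labeling used in that step already certifies that the output is nearly optimal.

### 1.1. Related Work

**Fairness with Uncertain Groups** Wang et al. (2020) apply robust optimization to noisy group labels. Lokhande et al. (2022) train against worst-case soft group assignments from a constraint set, and Cousins (2024) optimizes a broad class of robust fair objectives by standard maximin methods. The original proof is the only one we know of for the theorem considered here.

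**Distance Arguments** Tracking squared distance to a solution is classical. It underlies the relaxation method (Agmon, 1954) and the subgradient method (Shor, 2012), for which Bubeck (2015, Theorem 3.2) gives a short modern analysis. Letting each step refer to its own convex function is the viewpoint of online learning (Zinkevich, 2003), which Ben-Tal et al. (2015) apply to robust optimization. Our one-step estimate comes from this literature.

**Fractional Programming** Linearizing a ratio by normalizing its denominator is the idea of Charnes and Cooper (1962), and Dong and Cousins invoke their transformation. We keep the normalization, but the row sums of a labeling make the general theorem and its auxiliary variable unnecessary. We claim no new optimization technique; the contribution is a proof with fewer parts.

## 2. Considerations Around the Statement

**The Running Minimum** The original algorithm is described as keeping its best iterate, but its pseudocode never updates the best value $\Lambda_{\min}$. We include the update, since section 4.4 shows that the theorem is false without it. We also round the iteration count up to an integer.

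**Access to the Losses** As in the original proof, efficient evaluation of the model is understood to provide values and subgradients of each loss. We take the losses to be convex and $\lambda$-Lipschitz on an open convex set containing the parameter set $\Theta$. Openness serves only to bound subgradient norms. For losses defined on $\Theta$ alone, the proof applies whenever the subgradients used have norm at most $\lambda$, which Shor's bound also requires.

**Linear Programming** We use one external result.

> A linear program with rational coefficients can be solved exactly, or found to be infeasible or unbounded, in time polynomial in its dimensions and the bit length of its coefficients (Khachiyan, 1979; Karmarkar, 1984).

The original proof uses this too, and the theorem cannot do without it. With two groups, the feasible set can encode any nonempty polytope in $[0,1]^m$, and the algorithm's first action is to find a point of that polytope.

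Like Dong and Cousins, we count arithmetic operations and suppress the solver's dependence on bit length. We also count solver calls explicitly, so that any solver may be substituted. In particular, a recent preprint (arXiv:2612.15390), improving on a result it credits to OpenAI, solves real linear programs with $n$ variables and $p$ constraints in $O(np^2+p^{50})$ operations. That solver would remove the dependence on bit length altogether. Our proof does not rely on it.

## 3. Approach

Section 3.1 fixes notation, and section 3.2 rewrites the feasible set in a scale-free form.

### 3.1. Preliminaries

There are $g$ groups and $m$ training points, and point $i$ has loss $\ell_i(\theta) \doteq \ell(h_\theta(x_i),y_i)$. A *labeling* is a nonnegative $m\times g$ matrix whose rows each sum to 1. The *feasible set* $\boldsymbol Z$ is the nonempty set of labelings $\boldsymbol z$ satisfying $c$ linear constraints $\boldsymbol C\vec z\preceq\vec b$, where $\vec z$ lists the entries of $\boldsymbol z$.

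Norms are Euclidean. A vector $u$ is a *subgradient* of $f$ at $\theta$ if $f(\theta')\ge f(\theta)+\langle u,\theta'-\theta\rangle$ for all $\theta'$ in the domain of $f$.

### 3.2. Rescaling the Feasible Set

Let $\boldsymbol K$ be the set of nonnegative $m\times g$ matrices $\boldsymbol v$ whose rows all have the same sum $s(\boldsymbol v)\doteq\sum_j \boldsymbol v_{1,j}$, and which satisfy

$$\boldsymbol C\vec v\preceq s(\boldsymbol v)\,\vec b .$$

These conditions are linear in $\boldsymbol v$. *The nonzero members of $\boldsymbol K$ are exactly the positive multiples of feasible labelings.* Indeed, every such multiple satisfies the conditions. Conversely, a nonzero $\boldsymbol v\in\boldsymbol K$ has $s(\boldsymbol v)>0$ and $\boldsymbol v/s(\boldsymbol v)\in\boldsymbol Z$.

## 4. Model

We state the objective in section 4.1, compute the adversary in section 4.2, and prove the theorem in section 4.3. The example in section 4.4 is not part of the proof.

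### 4.1. Objective

Define the group risk, the Rawlsian risk, and the robust objective by

$$r_j(\theta,\boldsymbol z)\doteq\frac{\sum_i \boldsymbol z_{i,j}\,\ell_i(\theta)}{\sum_i \boldsymbol z_{i,j}},\qquad \Lambda(\theta,\boldsymbol z)\doteq\max_j r_j(\theta,\boldsymbol z),\qquad F(\theta)\doteq\sup_{\boldsymbol z\in\boldsymbol Z}\Lambda(\theta,\boldsymbol z).$$

The maximum runs over the groups that are nonempty under $\boldsymbol z$, meaning that the denominator is positive. Every labeling has such a group, and the definition agrees with the original wherever the latter is defined.

### 4.2. Computing the Adversary

Scaling $\boldsymbol z$ does not change $r_j(\theta,\boldsymbol z)$, so we may scale its denominator to 1. By section 3.2, the risks of group $j$ under feasible labelings are therefore exactly the objective values of the linear program

$$\text{maximize }\ \sum_i \boldsymbol v_{i,j}\,\ell_i(\theta)\quad\text{ subject to }\quad \boldsymbol v\in\boldsymbol K,\quad \sum_i\boldsymbol v_{i,j}=1. \tag{1}$$

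Each of these $g$ programs is bounded above by $\max_i\ell_i(\theta)$, and at least one is feasible. If $\boldsymbol v$ is the best of their optimal solutions, then the labeling $\boldsymbol v/s(\boldsymbol v)$ attains $F(\theta)$.

### 4.3. Fair Learning in Polynomial Time

**Algorithm 1** Fair adversarial training (Dong and Cousins, 2022), started from any $\theta^{(0)}\in\Theta$.

1. Set $\alpha\leftarrow\varepsilon/\lambda^2$, $\;T\leftarrow\lceil R^2\lambda^2/\varepsilon^2\rceil$, and $\Lambda_{\min}\leftarrow\infty$.
2. For $t=0,\dots,T$:
   - Choose any $\boldsymbol z^{(t)}\in\boldsymbol Z$ maximizing $\Lambda(\theta^{(t)},\cdot)$.
   - If $\Lambda(\theta^{(t)},\boldsymbol z^{(t)})<\Lambda_{\min}$, set $\hat\theta\leftarrow\theta^{(t)}$ and $\Lambda_{\min}\leftarrow\Lambda(\theta^{(t)},\boldsymbol z^{(t)})$.
   - If $t<T$, choose any subgradient $u^{(t)}$ of $\Lambda(\cdot,\boldsymbol z^{(t)})$ at $\theta^{(t)}$, and set $\theta^{(t+1)}\leftarrow\operatorname{Proj}_\Theta(\theta^{(t)}-\alpha u^{(t)})$.
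3. Return $\hat\theta$.

**Theorem 4.1** (Dong and Cousins, 2022). *Let $R,\lambda,\varepsilon>0$. Let $\Theta\subset\mathbb R^d$ be convex, with diameter at most $R$ and with projections computable in $\operatorname{Poly}(d)$ time. Let each $\ell_i$ be convex and $\lambda$-Lipschitz, with values and subgradients computable in $\operatorname{Poly}(d)$ time. For any feasible set $\boldsymbol Z$ given by $c$ linear constraints, algorithm 1 runs in $\operatorname{Poly}(g,m,d,c,R,\lambda,\frac1\varepsilon)$ time, and its output satisfies*

$$\max_{\boldsymbol z\in\boldsymbol Z}\Lambda(\hat\theta,\boldsymbol z)-\max_{\boldsymbol z\in\boldsymbol Z}\Lambda(\tilde\theta,\boldsymbol z)\le\varepsilon$$

*for every $\tilde\theta\in\Theta$, and in particular for a minimizer of $F$.*

*Proof.* Let $D_t\doteq\|\theta^{(t)}-\tilde\theta\|^2$. Since $D_0-D_T\le R^2$, some step $t<T$ is *slow*:

$$D_t-D_{t+1}\le R^2/T\le\alpha\varepsilon .$$

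Write $\theta,\boldsymbol z,u$ for the iterate, labeling, and subgradient of that step. The rule for choosing $\hat\theta$ gives $F(\hat\theta)=\Lambda_{\min}\le\Lambda(\theta,\boldsymbol z)$, and feasibility gives $F(\tilde\theta)\ge\Lambda(\tilde\theta,\boldsymbol z)$. Hence

$$F(\hat\theta)-F(\tilde\theta)\;\le\;\Lambda(\theta,\boldsymbol z)-\Lambda(\tilde\theta,\boldsymbol z)\;\le\;\langle u,\theta-\tilde\theta\rangle\;\le\;\frac{D_t-D_{t+1}}{2\alpha}+\frac{\alpha\|u\|^2}{2}\;\le\;\frac\varepsilon2+\frac\varepsilon2 . \tag{2}$$

The second inequality is the definition of a subgradient. The third is the expansion of $D_{t+1}\le\|\theta-\alpha u-\tilde\theta\|^2$, and the fourth uses $\|u\|\le\lambda$. For completeness, we verify these two familiar facts.

- If $p=\operatorname{Proj}_\Theta(q)$, then $\langle q-p,\tilde\theta-p\rangle\le0$, since otherwise a short move from $p$ toward $\tilde\theta$ would approach $q$. Expanding the square gives $\|q-\tilde\theta\|^2\ge\|p-\tilde\theta\|^2$.
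- For small $\delta>0$, moving from $\theta$ to $\theta+\delta u$ raises each loss, and hence $\Lambda(\cdot,\boldsymbol z)$, by at most $\lambda\delta\|u\|$. It raises $\Lambda(\cdot,\boldsymbol z)$ by at least $\delta\|u\|^2$, so $\|u\|\le\lambda$.

It remains to count the work. A valid $u^{(t)}$ is the weighted average of the loss subgradients over a group of largest risk, because that group's risk lies below $\Lambda(\cdot,\boldsymbol z^{(t)})$ and equals it at $\theta^{(t)}$. Each round thus needs $\operatorname{Poly}(g,m,d,c)$ operations, together with the $g$ programs (1), each with $mg$ variables and $mg+m+c$ constraints. There are at most $R^2\lambda^2/\varepsilon^2+2$ rounds. $\square$

### 4.4. Example

Suppose that $\Lambda_{\min}$ stays at $F(\theta^{(0)})$, as in the original pseudocode. The output is then the last iterate that improves on the starting point, and this need not be $\varepsilon$-optimal. The weakness of last iterates is well understood (Zamani and Glineur, 2023), and a planar instance suffices here.

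Take $m=g=3$, let $\boldsymbol Z$ contain only the identity matrix, and use the linear losses $-\theta_1$ and $(5\theta_1\pm12\theta_2)/13$. Then $\lambda=1$, and

$$F(\theta)=\max\left\{-\theta_1,\ \frac{5\theta_1+12|\theta_2|}{13}\right\}$$

has minimum 0 at the origin. Let $\Theta$ be the disk of diameter $R=39$ centered at $(-4,0)$, and let $\varepsilon=13$, so that $\alpha=13$ and $T=9$. Using the gradient of a worst group at each step gives the iterates

$$(-20,0),\ (-7,0),\ (6,0),\ (1,\pm12),\ (-4,0),\ (9,0),\ (4,\pm12),\ (-1,0),\ (12,0),\ (7,\pm12).$$

All of them lie in $\Theta$, and ties between groups affect only the signs. The last has value $179/13$. This is below the initial value 20, so that iterate is returned, but it exceeds $\varepsilon$.

## 5. Discussion

Even if a short textbook proof replaces the citation of Shor, the original route must establish that $F$ is convex and Lipschitz and that the updates follow subgradients of $F$. It must then derive a convergence rate and specialize it. The chain (2) replaces all of these stages, and it evaluates $F$ at only two points. Likewise, section 3.2 replaces the general reduction for fractional programs. There is no auxiliary variable to prove nonzero, and no assumption that denominators are positive throughout $\boldsymbol Z$.

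Because the proof uses less, it also covers a cheaper algorithm. The only properties of the adversary used in (2) are $\boldsymbol z^{(t)}\in\boldsymbol Z$ and $\Lambda(\theta^{(t)},\boldsymbol z^{(t)})\ge F(\hat\theta)$. So whenever $\Lambda(\theta^{(t)},\boldsymbol z^{(t-1)})\ge\Lambda_{\min}$, the learner may keep the previous labeling and skip all $g$ linear programs, in the spirit of the lazy oracles of Braun et al. (2017). The output still changes only after an exact adversary call, so both properties persist and the same proof applies. The updates of this variant need not follow subgradients of $F$, so the original argument does not cover it.
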